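# Optimal Latent Codes for Deterministic Decoding in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with a deterministic decoder (DD-VAE) gives each discrete object its own box in the latent space. We ask which arrangement of boxes maximizes the evidence lower bound under a Gaussian prior. In the limit where every object is rare, we solve this problem exactly in every latent dimension. The optimal law of the encoder outputs is unique up to a permutation of coordinates, and it depends on the proposal kernel only through its variance. The uniform kernel uses all coordinates. Every kernel with a smaller variance produces a sparse code, built from a sliced central cube, concentric cubic shells and hard thresholding in the tails. For six standard kernels, the limiting fraction of active coordinates in high dimension is between about 0.2% and 4%. We also prove that these optimal models do not sample from the data distribution in dimension two or higher. The results extend to the relaxed objective used in training.

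## 1 Introduction

Variational autoencoders (Kingma and Welling, 2014) with strong decoders may leave their latent codes unused. Polykovskiy and Vetrov (2020) addressed this problem for discrete data with DD-VAE, which decodes greedily and therefore must recover the object from the code. They observed that exact recovery is impossible with Gaussian proposals, and introduced seven kernels with bounded support. They also gave conditions under which maximizers of a smooth relaxation lead to a maximizer of the exact evidence lower bound (ELBO).

In this paper, we ask what that maximizer is. With a uniform prior the answer is immediate: any tiling by boxes with volumes proportional to the object probabilities is optimal. With a Gaussian prior, which the original work uses for molecules, the cost of a box depends on its position and shape. We obtain a nonconvex packing problem.

Its solution is far from a grid of small bricks. One wide copy of a bell-shaped kernel fits the center of the prior better than a row of narrow copies does. An optimal encoder therefore leaves most sides of a box wide and identifies the object with a few thin sides. The full code stays informative while most of its coordinates collapse.

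We make three contributions:

- We prove a sharp Kraft inequality for bounded support proposals and compute the limiting optimal ELBO for every kernel and dimension.
- We show that all asymptotically optimal encoders converge to one explicit law, up to a permutation of coordinates. This law has a transition from dense to sparse codes at kernel variance $1/3$.
- We compute the sampling error of the optimal model. In the sparse phase it is positive in every dimension above one, and it tends to one as the dimension grows.

## 2 The Optimal DD-VAE

We first state the packing problem. Section 2.1 bounds the ELBO for all data distributions. Sections 2.2 and 2.3 find the optimal value and the optimal encoders, and Section 2.4 treats relaxed objectives.

Let $p$ be a positive distribution with entropy $H(p)$ on a finite set $\chi$ of sequences over a vocabulary $V$, padded to length $L$. We write $\gamma$ for the standard Gaussian density and measure in any dimension. The prior is $\gamma$ on $\mathbb R^d$.

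A *kernel* is a symmetric density $K$ on $[-1,1]$ that is positive almost everywhere and has finite entropy $h(K)$. Put
$$\kappa=\int u^2K(u)\,du,\qquad c=\log 2-h(K),\qquad \delta=\max(0,1-3\kappa).$$
An encoder assigns locations $\mu(x)$ and bandwidths $\sigma(x)$ to each object. The proposal and its support are
$$q(z\mid x)=\prod_{j=1}^d\frac1{\sigma_j}K\Big(\frac{z_j-\mu_j}{\sigma_j}\Big),\qquad B_x=\prod_{j=1}^d(\mu_j-\sigma_j,\ \mu_j+\sigma_j).$$
Direct integration gives
$$\mathrm{KL}\big(q(\cdot\mid x)\,\|\,\gamma\big)=dc-\log w(B_x),\qquad w(B)=\prod_{j=1}^d2\sigma_j\,\gamma(\mu_j)\,e^{-\kappa\sigma_j^2/2}.\tag{1}$$
We call $w(B)$ the *weight* of a box, and use the same notation for intervals.

A deterministic decoder outputs $x$ on a measurable region $R_x$, and these regions are disjoint. Its error rate is $\Delta=\sum_xp(x)\,q(R_x^c\mid x)$, and it generates $x$ with probability $p_\theta(x)=\gamma(R_x)$. We place no capacity restriction on the encoder or the decoder.

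The exact ELBO $\mathcal L_*$ equals $-\mathbb E_x\mathrm{KL}(q(\cdot\mid x)\|\gamma)$ if $\Delta=0$, and $-\infty$ otherwise. Zero error is possible exactly when the open boxes $B_x$ are disjoint, that is, when they form a *packing*. The smallest gap between the ELBO and the ideal log-likelihood $-H(p)$ is therefore
$$\mathrm{Gap}_d(p)=-H(p)-\sup\mathcal L_*=dc+\inf_{\text{packings}}\sum_xp(x)\log\frac{p(x)}{w(B_x)}.\tag{2}$$

Let $\bar q=\sum_xp(x)q(\cdot\mid x)$. We will use the identity of Hoffman and Johnson (2016),
$$\mathbb E_x\mathrm{KL}\big(q(\cdot\mid x)\|\gamma\big)=H(p)-H(x\mid z)+\mathrm{KL}(\bar q\|\gamma).\tag{3}$$
In particular, the gap of a lossless model is $\mathrm{KL}(\bar q\|\gamma)$.

### 2.1 A Kraft inequality for bounded support proposals

Denote the weight and the prior mass of $(-t,t)$, and the ratio of their derivatives, by
$$A(t)=2\gamma(0)\,te^{-\kappa t^2/2},\qquad P(t)=\gamma\big((-t,t)\big),\qquad \rho(t)=\frac{A'(t)}{P'(t)}=(1-\kappa t^2)e^{(1-\kappa)t^2/2}.$$
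Suppose that $\kappa<1/3$. Let $a$ be the maximizer of $A/P$, let $\lambda=A(a)/P(a)$, and let $b$ be the positive solution of $\rho(b)=1$. Lemma 1 shows that these are well defined and that $0<a<b$. Set
$$\psi(t)=\begin{cases}\lambda,&|t|\le a,\\ \rho(t),&a\le|t|\le b,\\ 1,&|t|\ge b.\end{cases}$$
If $\kappa\ge1/3$, set $a=b=0$ and $\psi\equiv\lambda=1$.

Let $\nu$ be the measure on $\mathbb R$ with density $\psi\gamma$. The function $W(t)=\nu((-t,t))$ and the total mass $Z$ are
$$W(t)=\begin{cases}\lambda P(t),&t\le a,\\ A(t),&a\le t\le b,\\ A(b)+P(t)-P(b),&t\ge b,\end{cases}\qquad Z=A(b)+1-P(b).$$

**Theorem 1.** *Every packing of boxes in $\mathbb R^d$ satisfies $\sum_Bw(B)\le Z^d$, and this constant is sharp. Taking the infimum over all finitely supported data distributions,*
$$\inf_p\mathrm{Gap}_d(p)=d\,(c-\log Z).$$
*The right side is positive unless $K$ is uniform.*

*Proof.* See Appendix A. ∎

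### 2.2 The optimal value of the ELBO

The packings that we use to prove sharpness in Theorem 1 contain the cube $(-b,b)^d$, which suits one very frequent object. In a large dataset no object is frequent. We therefore fix $d$ and $K$, and consider distributions $p_n$ with
$$\max_xp_n(x)\to0.\tag{4}$$
The set $\chi$, the length and the vocabulary may depend on $n$. Define
$$C_d=d\int_0^\infty W(t)^{d-1}\,dP(t),\qquad G_d=dc-\log C_d.$$

**Theorem 2.** *Under (4), $\mathrm{Gap}_d(p_n)\to G_d$. Moreover, every sequence of encoders and decoders with $\Delta_n\to0$ satisfies*
$$\liminf_n\mathrm{KL}(\bar q_n\|\gamma)\ge G_d.$$

*Proof.* See Appendix B. ∎

We call a sequence of models *asymptotically optimal* if $\Delta_n\to0$ and $\mathrm{KL}(\bar q_n\|\gamma)\to G_d$. The boxes of such models may overlap.

### 2.3 Convergence of optimal encoders to a sparse code

Let $M$ be the measure on $\mathbb R^d$ with density
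$$m(y)=\frac{\prod_{j=1}^d\psi(y_j)\gamma(y_j)}{C_d\,\psi(\|y\|_\infty)}.\tag{5}$$
It is a probability measure, because $\nu^{\otimes d}\{\|y\|_\infty<t\}=W(t)^d$ and $dW=\psi\,dP$. For $y\in\mathbb R^d$ with $r=\|y\|_\infty$, define an active set $S(y)$ and a width $s(y)$ as follows.

| Region | Condition | $S(y)$ | $s(y)$ |
|---|---|---|---|
| Core | $r<a$ | $\{1\}$ | $a$ |
| Shells | $a\le r\le b$ | $\{\arg\max_j\lvert y_j\rvert\}$ | $r$ |
| Tails | $r>b$ | $\{j:\lvert y_j\rvert>b\}$ | $b$ |

Ties have measure zero. The limiting encoder is
$$\big(\mu_j^*(y),\sigma_j^*(y)\big)=\begin{cases}(y_j,\ 0),&j\in S(y),\\ (0,\ s(y)),&j\notin S(y).\end{cases}$$
Thus the core is cut into parallel slices, and the shells are cut into faces of concentric cubes. In the tails, $\mu^*$ is hard thresholding at level $b$.

**Theorem 3.** *Assume (4) and take any asymptotically optimal sequence. Let $x\sim p_n$, $Y\sim M$ and $N=|S(Y)|$.*

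1. *After a permutation of latent coordinates that depends only on $n$, the pair $(\mu(x),\sigma(x))$ converges in distribution to $(\mu^*(Y),\sigma^*(Y))$.*
2. *The proposals cover the prior: $\gamma(\bigcup_xB_x)\to1$.*
3. *The total variation distance between $p_n$ and the generated distribution converges to*
$$T_d=\mathbb E\Big(1-C_d\Big[\frac{P(s(Y))}{A(s(Y))}\Big]^{d-N}\Big)_+,$$
*where the power is $1$ when $N=d$. If $d=1$ or $\kappa\ge1/3$, then $T_d=0$. If $\kappa<1/3$, then $T_d>0$ for every $d\ge2$, and $T_d\to1$ as $d\to\infty$.*

*Proof.* See Appendix C. ∎

The law of the number of active coordinates is explicit. Put $\alpha=(1-P(b))/Z$. Outside $[-b,b]^d$ the measure $M$ equals $\nu^{\otimes d}/C_d$, and inside we have $1\le\psi\le\lambda$. Hence
$$\Pr(N=k)=\frac{Z^d}{C_d}\binom dk\alpha^k(1-\alpha)^{d-k}\quad(k\ge2),\qquad 1-\Big(1-\frac1\lambda\Big)(1-\alpha)^d\le\frac{C_d}{Z^d}\le1,\tag{6}$$
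and the remaining probability is at $N=1$. For large $d$, an object has about $\alpha d$ active coordinates, whose positions depend on the object. We have $\alpha<1$ exactly when $\kappa<1/3$.

A weaker form of sparsity holds for every dataset, with no limit taken.

**Proposition 1.** *Let $\kappa<1/3$, let $p$ be arbitrary, and suppose that $\mathcal L_*$ is within $\eta$ of its supremum. Put $A_{\max}=\max_tA(t)=\sqrt{2/(\pi e\kappa)}$. For every $t>0$ with $\delta t^2/6<\log\lambda$,*
$$\mathbb E_x\#\{j:\sigma_j(x)\le t\}\le\frac{d\log\lambda-(d-1)\log A_{\max}+\frac12\log\frac{\pi e}6+\eta}{\log\lambda-\delta t^2/6}.$$

*Proof.* See Appendix D. ∎

### 2.4 Relaxed objectives

Let $\pi_{x,i,v}(z)\in[0,1]$ be the decoder's score for token $v$ given $z$ and the prefix $x_{<i}$. Greedy decoding returns $x$ when $x_i$ has the strictly largest score at every position. Polykovskiy and Vetrov (2020) train DD-VAE with
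$$\mathcal L_\tau=-\mathbb E\sum_{i=1}^L\sum_{v\ne x_i}\log\Big(1+\big(\tfrac1\tau-1\big)e^{(\pi_{x,i,v}(z)-\pi_{x,i,x_i}(z))/\tau}\Big)-\mathbb E_x\mathrm{KL}\big(q(\cdot\mid x)\|\gamma\big).$$
We also consider a $\beta$-VAE (Higgins et al., 2017) with the same proposals and a stochastic autoregressive decoder. We divide its objective by $\beta$ and decode greedily after training.

**Proposition 2.** *Assume (4), and consider one of the following objectives:*

- *the exact ELBO $\mathcal L_*$;*
- *the relaxation $\mathcal L_{\tau_n}$, with $\tau_n\to0$ and $L|V|e^{-1/\tau_n}/\tau_n\to0$;*
- *$\beta_n^{-1}\mathbb E\log p_\theta(x\mid z)-\mathbb E_x\mathrm{KL}(q(\cdot\mid x)\|\gamma)$, with $\beta_n\to0$.*

*Its supremum is $-H(p_n)-G_d+o(1)$. Every sequence of models within $o(1)$ of the supremum is asymptotically optimal.*

*Proof.* See Appendix D. ∎

Theorem 3 therefore describes the global optima of all three objectives.

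## 3 Related Work

The model, the kernels, their divergences (1) and the relaxation are due to Polykovskiy and Vetrov (2020). Their convergence theorem does not identify the optimal encoder or its value. Qin and Huang (2024) derive the Epanechnikov kernel by minimizing an upper bound on the KL term, without a disjointness constraint.

The closest structural result is that of Rezende and Viola (2018). They describe high-capacity solutions whose proposals are restrictions of the prior to the cells of an equiprobable partition. The shapes of the cells are then irrelevant. Fixing a kernel removes this freedom, and Theorem 3 determines which shapes are selected. Kalinin (2026) treats Gaussian proposals on finitely many prototypes as a soft packing problem. That work analyzes the two-class case, computes larger layouts numerically, and notes that the prior mass of a rare class can differ from its frequency.

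Inactive coordinates of Gaussian VAEs have been studied by Dai and Wipf (2019) and Rolínek et al. (2019). Lu et al. (2025) show that Gaussian VAEs with Lipschitz networks can fail to adapt the active set to the input, and add a gating mechanism for this purpose. In our discrete setting, input-dependent sparsity arises from the standard prior and the kernel alone.

Our proofs adapt several classical ideas. Bounding a packing by a dominating measure is the argument behind the inequality of Kraft (1949), and limit (4) is analogous to high-resolution quantization (Gray and Neuhoff, 1998). Flattening $\rho$ on $[0,a]$ is the ironing operation of Myerson (1981). In that analogy, the coordinates are bidders and the winner receives the thin side of a box.

## 4 Numerical Values

Table 1 evaluates the formulas of Section 2 for the seven kernels of Polykovskiy and Vetrov (2020). The values are rounded, and no proof depends on them.

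**Table 1.** Thresholds, active fraction and smallest gap per coordinate in nats.

| Kernel | $\kappa$ | $a$ | $b$ | $\alpha$ | $c-\log Z$ |
|---|---|---|---|---|---|
| Uniform | $1/3$ | 0 | 0 | 100% | 0 |
| Epanechnikov | $1/5$ | 1.94 | 2.00 | 4.1% | 0.016 |
| Cosine | $1-8/\pi^2$ | 2.04 | 2.09 | 3.2% | 0.014 |
| Triangular | $1/6$ | 2.27 | 2.31 | 1.7% | 0.009 |
| Tricube | $35/243$ | 2.52 | 2.55 | 0.83% | 0.025 |
| Quartic | $1/7$ | 2.53 | 2.57 | 0.80% | 0.014 |
| Triweight | $1/9$ | 2.95 | 2.97 | 0.20% | 0.010 |

Their ZINC model uses a tricube kernel with $d=64$. For this choice, (6) gives $\mathbb EN\approx1.1$, so a typical object has one active coordinate out of 64. Here $\log\lambda\approx0.2529$ and $\log A_{\max}\approx0.2431$. Proposition 1 then shows that, on any dataset, a maximizer of $\mathcal L_*$ has on average fewer than five coordinates with bandwidth at most $1/2$.

## 5 Discussion

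Under a Gaussian prior, the kernel determines what kind of representation is optimal. Among the seven kernels, only the uniform one gives a dense code, a vanishing gap and correct samples in every dimension. The other six give sparse codes. Their sampling error persists even though the proposals cover the prior, because the ELBO matches object probabilities to box weights while sampling uses prior masses.

These statements concern global optima with unrestricted capacity and vanishing reconstruction error. They do not assert that gradient descent on a recurrent network finds such optima. Theorems 2 and 3 give no convergence rate, and the limit $d\to\infty$ is taken after limit (4). Theorem 1 and Proposition 1 hold for every dataset size.

## A Proof of Theorem 1

The proof uses three lemmas. The third shows that $\nu$ dominates the weight of every interval. Below, $U$ is uniform on $[0,1]$, so that
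$$\frac{A(t)}{P(t)}=\frac{e^{-\kappa t^2/2}}{\mathbb Ee^{-t^2U^2/2}}.\tag{7}$$

**Lemma 1.** *Let $\kappa<1/3$. The numbers $a$ and $b$ exist and are unique, $\sqrt{6\delta}\le a<b$, and $\rho(a)=\lambda>1$. We have $\rho>1$ on $(0,b)$, $\rho<1$ on $(b,\infty)$, and $\rho(t)\le e^{\delta t^2/2}$ for all $t$. The function $\psi$ is continuous, nonincreasing in $|t|$, and strictly decreasing on $[a,b]$.*

*Proof.* As a function of $v=t^2\in[0,1/\kappa)$,
$$\log\rho=\log(1-\kappa v)+(1-\kappa)v/2$$
is strictly concave. It starts at $0$ with slope $\delta/2$ and tends to $-\infty$. For $v\ge1/\kappa$ we have $\rho\le0$. This proves the claims about $b$ and the three inequalities for $\rho$.

Let $g(v)$ be the mean of $u^2$ under the density proportional to $e^{-vu^2/2}$ on $[0,1]$. By (7), the derivative of $\log(A/P)$ in $v$ is $(g(v)-\kappa)/2$. We have $g(0)=1/3$, $g(\infty)=0$ and $g'=-\mathrm{Var}(u^2)/2<0$. Hence $A/P$ has a unique maximizer, given by $g(a^2)=\kappa$, and $\lambda>1$.

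The variable $u^2$ has a nonincreasing density on $[0,1]$. Its law is therefore a mixture of uniform laws on intervals $[0,h]$ with $h\le1$, which gives $\mathbb Eu^4\le\frac23\mathbb Eu^2$. Thus $\mathrm{Var}(u^2)\le g(\frac23-g)\le\frac19$, and
$$\delta/3=g(0)-g(a^2)\le a^2/18.$$

Stationarity of $A/P$ gives $\rho(a)=\lambda>1$, so $a<b$. Finally, $\lambda$ is a weighted average of $\rho$ over $(0,a)$, so $\rho(t)\ge\rho(a)$ for some $t<a$. By the strict concavity above, $\rho$ is strictly decreasing on $[a,b]$. ∎

**Lemma 2.** *Every interval $I=(\mu-\sigma,\mu+\sigma)$ satisfies*
$$\frac{w(I)}{\gamma(I)}\le\frac{A(\sigma)}{P(\sigma)}\le\min\big(\lambda,e^{\delta\sigma^2/6}\big).$$
*The first inequality is strict if $\mu\ne0$. The second is strict if $\kappa\ge1/3$.*

*Proof.* We have
$$\gamma(I)=2\gamma(\mu)\int_0^\sigma e^{-t^2/2}\cosh(\mu t)\,dt,\qquad w(I)=2\gamma(\mu)\int_0^\sigma e^{-t^2/2}\rho(t)\,dt.\tag{8}$$
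The first inequality follows from $\cosh\ge1$. The second follows from the definition of $\lambda$, from (7), and from Jensen's inequality $\mathbb Ee^{-\sigma^2U^2/2}>e^{-\sigma^2/6}$. ∎

**Lemma 3.** *Every interval with $\sigma>0$ satisfies $w(I)\le\nu(I)$. Equality holds exactly when $\mu=0$ and $\sigma\in[a,b]$.*

*Proof.* For $\kappa\ge1/3$ this is Lemma 2, so let $\kappa<1/3$. We have $W\ge A$ on $(0,\infty)$, with equality exactly on $[a,b]$. Indeed, $\lambda P>A$ below $a$, and $W'=P'>A'$ above $b$. This settles the case $\mu=0$. By symmetry, it remains to prove strict inequality for $\mu>0$.

*Case 1: $\mu+\sigma\le a$.* Lemma 2 gives $w(I)<\lambda\gamma(I)=\nu(I)$.

*Case 2: $\mu<\sigma$ and $\mu\le b$.* The interval contains the origin. Using $W\ge A$ and $\tanh u\le u$ for $u\ge0$,
$$\begin{aligned}\nu(I)&\ge\tfrac12\big[A(\sigma+\mu)+A(\sigma-\mu)\big]\\&=2\gamma(0)e^{-\kappa(\mu^2+\sigma^2)/2}\big[\sigma\cosh(\kappa\mu\sigma)-\mu\sinh(\kappa\mu\sigma)\big]\\&\ge2\gamma(0)e^{-\kappa(\mu^2+\sigma^2)/2}\,\sigma(1-\kappa\mu^2)\cosh(\kappa\mu\sigma)\\&=w(I)\,\rho(\mu)\cosh(\kappa\mu\sigma)>w(I).\end{aligned}$$

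*Case 3: all other intervals.* Either $\mu>b$, or $\mu\ge\sigma$ and $\mu+\sigma>a$. In both situations $\mu>a/2$, so Lemma 1 gives $\mu^2>3\delta/2$.

Let $\ell=\log\cosh$. On $(0,\infty)$, the ratio $\ell(u)/u$ increases and $\ell(u)/u^2$ decreases. Since $\delta<1$ and $\ell(3/2)>3/2-\log2>3/4$, for $0<t\le\mu$ we get
$$\frac{\ell(\mu t)}{t^2}\ge\frac{\ell(\mu^2)}{\mu^2}\ge\frac{\ell(3\delta/2)}{3\delta/2}\ge\frac{2\delta}3\,\ell(3/2)>\frac\delta2.$$
Thus $\cosh(\mu t)>e^{\delta t^2/2}\ge\rho(t)$ for these $t$. If $\sigma>\mu$, then $\mu>b$, and $\rho(t)<1\le\cosh(\mu t)$ for $t>\mu$. Now (8) gives $w(I)<\gamma(I)\le\nu(I)$. ∎

*Proof of Theorem 1.* Lemma 3 gives $w(B)\le\nu^{\otimes d}(B)$. Summing over a packing yields $\sum_Bw(B)\le Z^d$. The log-sum inequality in (2) then gives $\mathrm{Gap}_d(p)\ge d(c-\log Z)$.

For sharpness, let $\mathcal I_k$ consist of $(-b,b)$, omitted if $b=0$, and the intervals obtained by cutting $\pm(b,b+k)$ into pieces of length $1/k$. By convergence of Riemann sums, their total weight tends to $Z$. The $d$-fold products form a packing whose weight tends to $Z^d$. Choosing $p$ proportional to these weights gives the claimed infimum.

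If $\kappa\ge1/3$, then $Z=1$, and $c>0$ unless $K$ is uniform. If $\kappa<1/3$, a one-dimensional proposal supported on $(-a,a)$ has divergence at least $-\log P(a)$. By (1), $c\ge\log\lambda$. Also $\lambda>\int\psi\,d\gamma=Z$. ∎

## B Proof of Theorem 2

Lemma 4 constructs the packings. Lemmas 5–7 give the matching lower bound. We assume (4) and often omit the index $n$.

**Lemma 4.** $\limsup_n\mathrm{Gap}_d(p_n)\le G_d$.

*Proof.* Consider a fixed finite packing in which every box has one marked side. Give a box $\prod_iI_i$ with marked side $j$ the value $\gamma(I_j)\prod_{i\ne j}w(I_i)$. Let the values be $v_1,\dots,v_k$, with sum $v$.

By cutting cumulative probabilities, split $\chi$ into groups with $p(\chi_l)=v_l/v+o(1)$. Slice box $l$ along its marked side $I$ into one piece for each $x\in\chi_l$. Choose the marked side $J_x$ of the piece so that $\gamma(J_x)=\gamma(I)p(x)/p(\chi_l)$.

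The intervals $J_x$ lie in a bounded set and their lengths tend uniformly to zero. Hence $w(J_x)/\gamma(J_x)\to1$ and $w(B_x)/p(x)\to v$, uniformly in $x$. By (2),
$$\limsup_n\mathrm{Gap}_d(p_n)\le dc-\log v.$$

It remains to find packings with $v\ge C_d-\varepsilon$ for any $\varepsilon>0$. The formula for $W$ gives
$$C_d=P(a)A(a)^{d-1}+d\int_a^bA^{d-1}\,dP+\big(Z^d-A(b)^d\big).$$
We realize the three terms in disjoint regions. When $b=0$, only the third is needed.

- *Core.* Take $(-a,a)^d$ and mark its first side. Its value is the first term.
- *Shells.* Choose a partition $a=t_0<\dots<t_k=b$. For every $l<k$, every coordinate $j$ and both signs, take the box with marked side $\pm(t_l,t_{l+1})$ in coordinate $j$ and sides $(-t_l,t_l)$ elsewhere. These boxes are disjoint. Their total value $d\sum_lA(t_l)^{d-1}[P(t_{l+1})-P(t_l)]$ tends to the second term as the mesh tends to zero.
- *Tails.* Take all products of intervals from $\mathcal I_k$ except $(-b,b)^d$, and mark a side that lies outside $(-b,b)$. By Lemma 2, each value is at least $e^{-\delta/(24k^2)}$ times the weight. The total weight tends to the third term. ∎

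Define the *defect* of a box $B$ with parameters $(\mu,\sigma)$ by
$$D(\mu,\sigma)=\log\frac{C_d\,M(B)}{w(B)}=\log\frac{C_d\,2^{-d}\int_{[-1,1]^d}m(\mu+\sigma\odot u)\,du}{\prod_j\gamma(\mu_j)e^{-\kappa\sigma_j^2/2}},$$
where $\odot$ is the coordinatewise product. Since $m$ is continuous and positive, the second expression extends $D$ continuously to $\mathbb R^d\times[0,\infty)^d$.

**Lemma 5.** *Every box satisfies $D(\mu,\sigma)\ge-\delta\min_j\sigma_j^2/6$.*

*Proof.* Let $B=\prod_iI_i$ and fix $j$. Since $\psi(\|y\|_\infty)\le\psi(y_j)$, formula (5) and Lemmas 2 and 3 give
$$C_dM(B)\ge\gamma(I_j)\prod_{i\ne j}\nu(I_i)\ge e^{-\delta\sigma_j^2/6}\,w(B).\qquad∎$$

**Lemma 6.** *Suppose that $\Delta_n\to0$ and that $\mathrm{KL}(\bar q_n\|\gamma)$ is bounded. Then the laws of $(\mu(x),\sigma(x))$ are tight. There are $\varepsilon_n\to0$ and sets $\chi'_n$ with $p_n(\chi'_n)\to1$ on which*
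$$M(B_x\cap R_x)\ge(1-\varepsilon_n)M(B_x),\qquad\min_j\sigma_j(x)\le\varepsilon_n.\tag{9}$$

*Proof.* Apply the inequality $\mathbb E_{\bar q}F\le\mathrm{KL}(\bar q\|\gamma)+\log\mathbb E_\gamma e^F$ to $F(z)=\|z\|_2^2/4$. It bounds $\mathbb E_x\sum_j(\mu_j^2+\kappa\sigma_j^2)$, which proves tightness. Up to an arbitrarily small probability, we may therefore assume that $B_x$ lies in a fixed cube. On that cube, $m$ is bounded above and away from zero.

By Markov's inequality, $q(R_x^c\mid x)\to0$ in probability. The uniform law on $[-1,1]^d$ is absolutely continuous with respect to $K^{\otimes d}$. Rescaling $B_x$ to $[-1,1]^d$ shows that the fraction of its volume outside $R_x$ tends to zero in probability. The same then holds for $M(B_x\setminus R_x)/M(B_x)$.

Fix $\varepsilon>0$. Boxes in the fixed cube with all $\sigma_j\ge\varepsilon$ have $M$-mass bounded away from zero. The sets $B_x\cap R_x$ are disjoint, so only a bounded number of these boxes satisfy $M(B_x\cap R_x)\ge M(B_x)/2$. By (4), their total probability tends to zero. Hence $\min_j\sigma_j(x)\to0$ in probability. Letting $\varepsilon_n$ decrease slowly enough gives (9). ∎

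**Lemma 7.** *Let $\omega(u)=u-1-\log u\ge0$. Under the assumptions of Lemma 6,*
$$\mathrm{KL}(\bar q\|\gamma)-G_d\ge\sum_{x\in\chi'}p(x)D\big(\mu(x),\sigma(x)\big)+\sum_{x\in\chi'}p(x)\,\omega\Big(\frac{M(B_x)}{p(x)}\Big)-o(1).\tag{10}$$

*Proof.* Put $f=\bar q/\gamma$. Then $\mathrm{KL}(\bar q\|\gamma)=\mathbb E\log f(z)$, where $x\sim p$ and $z\sim q(\cdot\mid x)$.

Let $\eta=1-p(\chi')$. Since $\mathbb E[1/f(z)]\le1$, Jensen's inequality shows that the event $x\notin\chi'$ contributes at least $\eta\log\eta=o(1)$.

For $x\in\chi'$, use $\bar q\ge p(x)q(\cdot\mid x)$ and (1):
$$\mathbb E[\log f(z)\mid x]\ge dc+\log\frac{p(x)}{w(B_x)}=G_d+D+\omega\Big(\frac{M(B_x)}{p(x)}\Big)+1-\frac{M(B_x)}{p(x)}.$$
Multiply by $p(x)$ and sum. By (9) and the disjointness of the $R_x$, we have $\sum_{\chi'}M(B_x)\le1/(1-\varepsilon_n)$. This gives (10). ∎

*Proof of Theorem 2.* For the lower bound, it suffices to consider subsequences with bounded divergence. By Lemma 5 and (9), $D\ge-\delta\varepsilon_n^2/6$ on $\chi'$. Inequality (10) therefore gives $\liminf\mathrm{KL}(\bar q_n\|\gamma)\ge G_d$. Apply this to lossless models within $1/n$ of the optimum. Together with (3) and Lemma 4, it gives $\mathrm{Gap}_d(p_n)\to G_d$. ∎

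## C Proof of Theorem 3

We first describe the degenerate boxes with zero defect. We then show that they can fill the space in only one way.

**Lemma 8.** *Suppose that $S=\{j:\sigma_j=0\}$ is nonempty and that $D(\mu,\sigma)=0$. Then:*

1. *$\mu_i=0$ and $\sigma_i\in[a,b]$ for every $i\notin S$;*
2. *if $|S|\ge2$, then $|\mu_j|\ge b$ for every $j\in S$;*
3. *$\psi(\|y\|_\infty)$ is constant on the closed box, and $\sigma_i\le\max(a,|\mu_j|)$ for $i\notin S$ and $j\in S$.*

*Proof.* Fix $j\in S$. On the box, $\psi(\|y\|_\infty)\le\psi(\mu_j)$. Therefore
$$1=e^D\ge\prod_{i\in S\setminus\{j\}}\psi(\mu_i)\prod_{i\notin S}\frac{\nu(I_i)}{w(I_i)}.$$
Each factor is at least one, so each equals one. Lemma 3 gives claim 1, and varying $j$ gives claim 2.

Equality and continuity also force $\psi(\|y\|_\infty)=\psi(\mu_j)$ throughout the closed box. Taking $y_i=\sigma_i$ gives $\psi(\sigma_i)\ge\psi(\mu_j)$. Claim 3 follows because $\psi$ is strictly decreasing on $[a,b]$. ∎

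Now take an asymptotically optimal sequence. The left side of (10) tends to zero, $\omega\ge0$, and $D\ge-o(1)$ uniformly on $\chi'$. Hence $D\to0$ and $M(B_x)/p(x)\to1$ in probability. We shrink $\chi'$ and enlarge $\varepsilon_n$, keeping $p(\chi')\to1$ and $\varepsilon_n\to0$, so that on $\chi'$ we have (9) and
$$|D(\mu(x),\sigma(x))|\le\varepsilon_n,\qquad|M(B_x)/p(x)-1|\le\varepsilon_n.\tag{11}$$
The disjoint union $Q_n=\bigcup_{x\in\chi'}(B_x\cap R_x)$ then satisfies
$$M(Q_n)\to1,\qquad\sum_{x\in\chi'}M(B_x\setminus R_x)\to0.\tag{12}$$

Draw $x\sim p_n$ and then $Y_n\sim M(\cdot\mid B_x)$. On $Q_n$, the density of $Y_n$ is at least $m/(1+\varepsilon_n)$. Its law therefore tends to $M$ in total variation.

By tightness, every subsequence has a further subsequence along which $(\mu(x),\sigma(x),Y_n)$ converges in distribution. Let $(\mu,\sigma,Y)$ be such a limit, and put $S=\{j:\sigma_j=0\}$ and $r=\|Y\|_\infty$. Then $Y\sim M$. Almost surely, $Y$ lies in the closed box, $S$ is nonempty and $D(\mu,\sigma)=0$. In particular, $\mu_j=Y_j$ for $j\in S$.

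If $\kappa\ge1/3$, claim 1 of Lemma 8 forces $S=\{1,\dots,d\}$, which identifies the limit. The next two lemmas treat $\kappa<1/3$.

**Lemma 9.** *Almost surely, $(\mu,\sigma)=(\mu^*(Y),\sigma^*(Y))$ when $r>a$. When $r<a$, the set $S$ has one element and $(\mu_i,\sigma_i)=(0,a)$ for $i\notin S$.*

*Proof.* Almost surely, the numbers $|Y_j|$ are distinct and differ from $a$ and $b$. Apply Lemma 8.

- If $r<a$, then $|S|=1$ by claim 2. The other bandwidths equal $a$ by claims 1 and 3.
- If $a<r<b$, then again $S=\{j\}$. The other coordinates satisfy $|Y_i|\le\sigma_i\le\max(a,|Y_j|)$. Hence $|Y_j|=r$ and $\sigma_i\le r$.
- If $r>b$, claim 1 puts every coordinate with $|Y_j|>b$ in $S$, and claim 2 excludes all others.

Thus, when $r>a$, we have $S=S(Y)$, $\mu=\mu^*(Y)$, and $\sigma_i\le s(Y)$ for $i\notin S$. To prove that the last inequality is an equality, we compute the mean of $W(|Y_i|)$ in two ways on the event
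$$E_i=\{r>a,\ i\notin S(Y)\}=\{\|\mu\|_\infty>a,\ \sigma_i>0\}\quad\text{(almost surely)}.$$

First, condition on the box. Before the limit, the conditional mean is
$$\frac{\int_{[-1,1]^d}W(|\mu_i+\sigma_iu_i|)\,m(\mu+\sigma\odot u)\,du}{\int_{[-1,1]^d}m(\mu+\sigma\odot u)\,du}.$$
This function is bounded and continuous on $\mathbb R^d\times[0,\infty)^d$. Testing against bounded continuous functions of $(\mu,\sigma)$ shows that it is also the conditional mean in the limit. On $E_i$, claims 1 and 3 reduce it to
$$\frac1{W(\sigma_i)}\int_0^{\sigma_i}W\,dW=\frac{W(\sigma_i)}2.$$

Second, condition on the coordinates of $Y$ other than $i$, and let $r'$ be their largest modulus. Up to a null set, $E_i=\{r'>a,\ |Y_i|<\min(b,r')\}$. On this event $r=r'$ and $s(Y)=\min(b,r')$. By (5), the conditional law of $Y_i$ on $E_i$ is the normalized restriction of $\nu$ to $(-s(Y),s(Y))$. The conditional mean of $W(|Y_i|)$ is therefore $W(s(Y))/2$.

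It follows that $\mathbb E[W(s(Y))-W(\sigma_i);E_i]=0$. Since $W$ is strictly increasing and $\sigma_i\le s(Y)$, we get $\sigma_i=s(Y)$ almost surely on $E_i$. ∎

**Lemma 10.** *There is a nonrandom index $j$ such that $S=\{j\}$ almost surely on $\{r<a\}$.*

*Proof.* Suppose that two indices $j\ne k$ occur with positive probability. Choose $a'<a$ so that both still occur with positive probability on $\{r<a'\}$. Define the relatively open set
$$O_j=\{(\mu,\sigma):|\mu_j|+\sigma_j<a',\ \ \sigma_i-|\mu_i|>a'\text{ for all }i\ne j\},$$
and define $O_k$ in the same way. These sets are disjoint. By Lemma 9, both have positive limiting probability.

Let $F_j$ be the union of the boxes $B_x$ with $x\in\chi'$ and parameters in $O_j$. By the portmanteau theorem, (9) and (11), $M(F_j)$ is bounded away from zero along the subsequence. The marginal densities of $M$ are bounded. Hence the projection $J_j\subset(-a',a')$ of $F_j$ onto axis $j$ has length bounded away from zero. The same holds for the analogous sets $F_k$ and $J_k$.

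By the definition of $O_j$ and $O_k$,
$$F_j\cap F_k\supset\{y\in(-a',a')^d:y_j\in J_j,\ y_k\in J_k\}.$$
So $M(F_j\cap F_k)$ is bounded away from zero. However, every point of this intersection lies in the boxes of two different objects of $\chi'$, and so belongs to $B_x\setminus R_x$ for one of them. This contradicts (12). ∎

*Proof of Theorem 3.* Every subsequential limit of $(\mu(x),\sigma(x))$ has the law of $(\mu^*(Y),\sigma^*(Y))$ up to a permutation of coordinates. For each $n$, choose the permutation that minimizes the Prokhorov distance to this law. By tightness, that distance tends to zero. This proves part 1.

In (5), the denominator $\psi(\|y\|_\infty)$ cancels one factor $\psi(y_j)$, and the other such factors are at least one. Thus $\gamma\le C_dm$, and (12) proves part 2.

The sets $R_x\setminus B_x$ are disjoint and lie outside $Q_n$. So (12) also gives
$$\sum_{x\in\chi'}|\gamma(R_x)-\gamma(B_x)|\to0.$$
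By (11), $p(x)=(1+o(1))\,w(B_x)/C_d$ uniformly on $\chi'$. The total variation distance is therefore
$$\sum_x\big(p(x)-\gamma(R_x)\big)_+=\mathbb E_x\Big(1-C_d\frac{\gamma(B_x)}{w(B_x)}\Big)_++o(1).$$
The ratio $\gamma(B)/w(B)$ is invariant under permutations and extends continuously to degenerate boxes. A side of length zero contributes the factor $1$, and a side $(-s,s)$ contributes $P(s)/A(s)$. Part 1 now gives the limit $T_d$.

If $d=1$ or $\kappa\ge1/3$, then $C_d=1$ and $N=d$, so $T_d=0$. Now let $\kappa<1/3$ and $d\ge2$. We have $W\le\lambda P$, strictly above $a$, so $C_d<\lambda^{d-1}$. On the core, which has positive probability, the integrand defining $T_d$ equals $1-C_d\lambda^{1-d}>0$.

Finally, let $d\to\infty$. By (6), $C_d/Z^d\to1$, and the total variation distance between $M$ and $(\nu/Z)^{\otimes d}$ tends to zero. Hence $\Pr(s(Y)=b)\to1$ and $N/d\to\alpha$ in probability. It follows that, in probability,
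$$\frac1d\log\Big(C_d\Big[\frac{P(s(Y))}{A(s(Y))}\Big]^{d-N}\Big)\to\log Z+(1-\alpha)\log\frac{P(b)}{A(b)}=\alpha\log\frac{1-P(b)}\alpha+(1-\alpha)\log\frac{P(b)}{1-\alpha}.$$
The limit is minus the divergence between Bernoulli laws with parameters $\alpha$ and $1-P(b)=Z\alpha$. It is negative because $Z>1$. Therefore $T_d\to1$. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\Gamma=\sum_xp(x)\log(p(x)/w(B_x))$. For a packing, $\sum_x\gamma(B_x)\le1$, so $\sum_xp(x)\log(p(x)/\gamma(B_x))\ge0$. Applying Lemma 2 to each side gives
$$\Gamma\ge-d\log\lambda+\big(\log\lambda-\delta t^2/6\big)\,\mathbb E_x\#\{j:\sigma_j(x)\le t\}.$$

For comparison, cut $(-\sqrt3,\sqrt3)$ in the first coordinate into intervals of length $2\sqrt3\,p(x)$. In every other coordinate use $(-\kappa^{-1/2},\kappa^{-1/2})$, which has weight $A_{\max}$. The uniform law on $(-\sqrt3,\sqrt3)$ has variance one, so $\mathbb E_x(\mu_1^2+\sigma_1^2/3)=1$. Since $\kappa<1/3$, this packing has
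$$\Gamma\le-\log(2\sqrt3)+\tfrac12\log(2\pi)+\tfrac12-(d-1)\log A_{\max}=\tfrac12\log\tfrac{\pi e}6-(d-1)\log A_{\max}.$$
An $\eta$-optimal packing exceeds this bound by at most $\eta$. Combining the two estimates proves the claim. ∎

*Proof of Proposition 2.* For $\mathcal L_*$, the claim follows from (3) and Theorem 2.

For the other two objectives, take a nearly optimal lossless model with one-hot scores. Its cross-entropy is zero, and its relaxed reconstruction loss is at most $L|V|e^{-1/\tau}/\tau$. Both suprema are therefore at least $-H(p_n)-G_d-o(1)$.

We next show that, for large $n$, each of the two objectives $\mathcal L$ satisfies
$$-\mathcal L-H(p_n)\ge\mathrm{KL}(\bar q\|\gamma)+\Lambda_n\Delta\tag{13}$$
for all models, where $\Lambda_n\to\infty$.

For $\mathcal L_\tau$ with $\tau\le1/2$, put $k=1/\tau-1\ge1$ and $u_i=\sum_{v\ne x_i}e^{(\pi_{x,i,v}-\pi_{x,i,x_i})/\tau}$. The loss at position $i$ is at least
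$$\log(1+ku_i)\ge\log(1+u_i)+\mathbb I[u_i\ge1]\log\frac{1+k}2.$$
The sum $\sum_i\log(1+u_i)$ is the negative log-likelihood of $x$ under the autoregressive softmax model with logits $\pi/\tau$. Its expectation is at least $H(x\mid z)$. A decoding error implies $u_i\ge1$ for some $i$. Together with (3), this gives (13) with $\Lambda_n=\log(1/(2\tau_n))$.

For the $\beta$-VAE, the cross-entropy $-\mathbb E\log p_\theta(x\mid z)$ is at least $H(x\mid z)$. It is also at least $\Delta\log2$, because a greedy error implies $p_\theta(x\mid z)\le1/2$. Writing $1/\beta=1+(1/\beta-1)$ and using (3) gives (13) with $\Lambda_n=(1/\beta_n-1)\log2$.

For models within $o(1)$ of the supremum, the left side of (13) is at most $G_d+o(1)$. Hence $\Delta_n\to0$ and $\limsup\mathrm{KL}(\bar q_n\|\gamma)\le G_d$. Theorem 2 then gives $\mathrm{KL}(\bar q_n\|\gamma)\to G_d$. Substituting this into (13) gives the matching upper bound on the supremum. ∎
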